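\documentclass{amsart}

\usepackage{amsfonts,amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title[Dual Pad\'e iterations for the matrix $p$th root]{The dual Pad\'e iterations for the matrix $p$th root and the signs of their power series coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The dual Pad\'e iterations for the principal $p$th root are built from the $[m/\ell]$ Pad\'e approximants to $(1-t)^{1/p}$. Zi\k{e}tak conjectured that, when they are applied to $1-z$, every iterate with a nonterminating power series has negative coefficients after the constant term. This is known for Schr\"oder's method ($\ell=0$) and Halley's method ($\ell=m=1$). We show that, for every real $p>1$, the conjecture is true if and only if $m\ge 1$. For $m\ge1$ we also prove that the coefficients decrease as the step number, $\ell$ or $m$ increases. As consequences, again for $m\ge 1$, we obtain the best possible error bound in terms of $\|I-A\|$ when $\|I-A\|\le 1$, and monotonicity and structure preservation for $M$-matrices with diagonal entries at most $1$. For such matrices, if the zero eigenvalue is absent or semisimple, the method with $m=\ell$ or $m=\ell+1$ has the smallest error among those with $m\ge 1$ and the same order, in every entry and at every step.
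\end{abstract}

\maketitle

\section{Introduction}

Let $p>1$, and let $A=I-B\in{\mathbb C}^{n\times n}$ with spectral radius $\rho(B)<1$. The principal root $A^{1/p}$ is then the sum of a binomial series in $B$, and it can be computed by rational iterations started at the identity; see \cite{high08} for background. Usually $p$ is an integer, but our arguments do not require this.

We study the dual Pad\'e family of Zi\k{e}tak \cite{ziet14}. For integers $\ell,m\ge0$ with $\ell+m\ge1$, let $r_{\ell m}=Q_{\ell m}/P_{\ell m}$ be the $[m/\ell]$ Pad\'e approximant to $(1-t)^{1/p}$. The iteration for the scalar root $(1-z)^{1/p}$ is
\begin{equation}\label{iter}
x_{k+1}=x_k\,r_{\ell m}(R(x_k)),\quad x_0=1,\qquad R(x)=1-(1-z)x^{-p}.
\end{equation}
Its order of convergence is $N=\ell+m+1$. The choice $\ell=0$ gives Schr\"oder's method, with Newton's method at $m=1$ and Chebyshev's method at $m=2$. Halley's method is $\ell=m=1$.

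Expand the iterates about the origin:
\begin{equation}\label{ser}
x_k(z)=\sum_{i=0}^\infty c_{k,i}z^i .
\end{equation}
Zi\k{e}tak \cite{ziet14} conjectured that $c_{k,i}<0$ for all $i\ge1$ unless the series terminates, extending a conjecture of Guo \cite{guo10} on the methods of Newton and Halley. These signs control the error of the matrix iteration and decide whether it preserves $M$-matrices. Guo's conjecture was settled for $p=2$ in \cite{guo10,koub12}, and for all integers $p\ge2$ by Lu and Guo \cite{lugu18}. Guo and Lu \cite{gulu20} then proved Zi\k{e}tak's conjecture for $\ell=0$, showed that $c_{k,i}$ decreases with $k$ in that case, and deduced the estimate $\|X_k-A^{1/p}\|\le\|B\|^{(m+1)^k}$ for the matrix iterates when $\|B\|<1$. They also pointed out that the conjecture fails for $(\ell,m)=(1,0)$. To our knowledge, no other pair $(\ell,m)$ has been settled for general $p$.

In this paper we decide the conjecture for all pairs. It holds whenever $m\ge1$, however large $\ell$ is (Theorem \ref{main}), and when $m=0$ it fails for every iterate after $x_0$ (Theorem \ref{zero}). For $m\ge1$ we prove more than the signs. The ratio of $c_{k,i}$ to the corresponding binomial coefficient lies in $[0,1]$, is nonincreasing in $i$, and is nondecreasing in each of $k$, $\ell$ and $m$. For a given order it is largest when $m-\ell\in\{0,1\}$ (Theorems \ref{main} and \ref{comp}). In Section 4 we deduce, for $m\ge1$ and $\|B\|\le1$, that
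$$
\|X_k-A^{1/p}\|\le\theta^k\|B\|^{N^k},\qquad
\theta=\prod_{j=1}^m\Bigl(1-\frac1{pj}\Bigr)\prod_{j=1}^\ell\Bigl(1+\frac1{pj}\Bigr)^{-1},
$$
and that the constant $\theta^k$ cannot be reduced. This sharpens the estimate of \cite{gulu20} for Schr\"oder's method too. We also obtain entrywise results for $M$-matrices, singular ones included, and for $H$-matrices.

The proof in \cite{gulu20} rests on a recursion for the coefficients of a negative power of a Taylor polynomial. We show instead that the iteration is an order-preserving map of a convex set of power series. For the strict inequalities and the comparison of different methods we follow \cite{lugu18,gulu20} in considering the product $x_kR(x_k)$, but we establish its positivity by a different argument. We also use ideas from the work of Karp and Lin \cite{kali11} and of Gomilko, Karp, Lin and Zi\k{e}tak \cite{gklz12}, who proved positivity of the coefficients of $1/r_{\ell m}$ and of the residual map.

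\section{Preliminaries}

Put $\alpha=1/p\in(0,1)$ and $\nu=\ell+m=N-1$. The falling factorial is $[x]_j=x(x-1)\cdots(x-j+1)$, with $[x]_0=1$. We write
$$
(1-t)^\alpha=\sum_{i=0}^\infty b_it^i,\qquad T_m(t)=\sum_{i=0}^m b_it^i .
$$
Here $b_0=1$ and $(i+1)b_{i+1}=(i-\alpha)b_i$, so $b_i<0$ for $i\ge1$. Also $\sum_{i\ge0}b_i=0$.

For real power series $u$ and $v$, the notation $u\succeq v$, or $v\preceq u$, means that all coefficients of $u-v$ are nonnegative. The series $u\succeq0$ are closed under sums, products, and composition with an inner series that vanishes at $0$. In particular,
\begin{equation}\label{negpow}
x(0)=1,\ \ x\preceq1,\ \ \gamma>0\quad\Longrightarrow\quad x^{-\gamma}=\bigl(1-(1-x)\bigr)^{-\gamma}\succeq1 .
\end{equation}
If $x(0)=1$, then $R(x)$ has no constant term, so \eqref{iter} makes sense for formal power series. Convergence of the series \eqref{ser} is discussed in Section 4.

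The Pad\'e polynomials are given by the classical formulas (see \cite{gklz12,kali11})
\begin{equation}\label{PQ}
P_{\ell m}(t)=\sum_{j=0}^\ell\binom{\ell}{j}\frac{[m-\alpha]_j}{[\nu]_j}(-t)^j,\qquad
Q_{\ell m}(t)=\sum_{j=0}^m\binom{m}{j}\frac{[\ell+\alpha]_j}{[\nu]_j}(-t)^j .
\end{equation}
These are ${}_2F_1(-\ell,\alpha-m;-\nu;t)$ and ${}_2F_1(-m,-\alpha-\ell;-\nu;t)$. Euler's transformation, read coefficientwise up to $t^\nu$, where no denominator vanishes, gives $r_{\ell m}=(1-t)^\alpha+O(t^N)$ for all $\ell,m\ge0$. Note that $r_{0m}=T_m$, and that $P_{\ell0}$ is the Taylor polynomial of degree $\ell$ of $(1-t)^{-\alpha}$. We drop the subscripts when they are clear.

Pfaff's transformation turns \eqref{PQ} into
$$
P=\sum_{j=0}^\ell\binom{\ell}{j}\frac{[\ell+\alpha]_j}{[\nu]_j}t^j(1-t)^{\ell-j},\qquad
Q=\sum_{j=0}^m\binom{m}{j}\frac{[m-\alpha]_j}{[\nu]_j}t^j(1-t)^{m-j}.
$$
Hence $P$ and $Q$ are positive on $[0,1]$, and
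\begin{equation}\label{theta}
\theta=\theta_{\ell m}:=r_{\ell m}(1)=\prod_{j=1}^m\Bigl(1-\frac\alpha j\Bigr)\prod_{j=1}^\ell\Bigl(1+\frac\alpha j\Bigr)^{-1}\in(0,1).
\end{equation}

For a power series $u$, let
$$
(Lu)(t)=(1-t)u'(t)+\alpha u(t).
$$
The following identity is, up to notation, the one used in \cite{kali11} to study the residual.

\begin{lem}\label{wron}
We have $Lr=Ct^\nu/P^2$, where $C=\alpha P(1)Q(1)>0$.
\end{lem}

\begin{proof}
The operator $L$ annihilates $(1-t)^\alpha$, so $Lr=O(t^\nu)$. Since $P^2Lr=(1-t)(Q'P-QP')+\alpha PQ$ is a polynomial of degree at most $\nu$, it equals $Ct^\nu$. Setting $t=1$ gives $C$.
\end{proof}

The next lemma is of the same type as the positivity results in \cite{gklz12}. We need it with no restriction on $\ell$, so we include a proof.

\begin{lem}\label{recP}
Let $0<\alpha<1$ and $m\ge1$. Then $1/P_{\ell m}\succeq0$ for every $\ell\ge0$. If $\ell\ge1$, all coefficients of $1/P_{\ell m}$ are positive.
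\end{lem}

\begin{proof}
By \eqref{PQ}, for $j\ge1$ the coefficients of $(-t)^j$ in $P_{\ell+1,m}-P_{\ell m}$ (for $j\le\ell+1$) and in $P_{\ell,m+1}-P_{\ell m}$ (for $j\le\ell$) are, respectively,
$$
\frac{[\ell]_{j-1}[m-\alpha]_j}{j!\,[\nu+1]_{j+1}}\,jm
\qquad\text{and}\qquad
\binom{\ell}{j}\frac{[m-\alpha]_{j-1}}{[\nu+1]_{j+1}}\,j(\ell+\alpha).
$$
This gives the contiguous relations
\begin{align*}
P_{\ell+1,m}&=P_{\ell m}-\sigma_{\ell m}\,tP_{\ell,m-1},&\sigma_{\ell m}&=\frac{m(m-\alpha)}{\nu(\nu+1)}>0\quad(m\ge1),\\
P_{\ell,m+1}&=P_{\ell m}-\tau_{\ell m}\,tP_{\ell-1,m},&\tau_{\ell m}&=\frac{\ell(\ell+\alpha)}{\nu(\nu+1)}>0\quad(\ell\ge1).
\end{align*}
For $\ell\ge0$ and $m\ge1$, set $U_{\ell m}=P_{\ell,m-1}/P_{\ell m}$ and $V_{\ell m}=P_{\ell m}/P_{\ell+1,m}$. Since $P_{0m}=1$, we have $U_{0m}=1$ and
\begin{gather*}
V_{\ell m}=\frac1{1-\sigma_{\ell m}tU_{\ell m}},\qquad
U_{\ell+1,m+1}=\frac1{1-\tau_{\ell+1,m}tV_{\ell m}},\\
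U_{\ell+1,1}=P_{\ell+1,0}\,V_{01}V_{11}\cdots V_{\ell1}.
\end{gather*}
As $P_{\ell+1,0}\succeq0$, induction on $\ell$ shows that $U_{\ell m}\succeq0$ and $V_{\ell m}\succeq1$ for all $m\ge1$. For $\ell\ge1$ it follows that
$$
1/P_{\ell m}=V_{0m}V_{1m}\cdots V_{\ell-1,m}\succeq V_{0m}=1/(1-\sigma_{0m}t).
$$
The case $\ell=0$ is trivial.
\end{proof}

Let $m\ge1$. We say that a pair $(\tilde\ell,\tilde m)$ \emph{dominates} $(\ell,m)$ if
$$
\tilde\ell\ge\ell\ \text{ and }\ \tilde m\ge m,\qquad\text{or}\qquad
\tilde m-\tilde\ell\in\{0,1\}\ \text{ and }\ \tilde\ell+\tilde m\ge\ell+m .
$$
In either case $\tilde m\ge1$. A tilde will mark the quantities that belong to $(\tilde\ell,\tilde m)$.

\begin{lem}\label{table}
Let $m\ge1$.
\begin{enumerate}
\item[(a)] If $(\tilde\ell,\tilde m)$ dominates $(\ell,m)$, then $\tilde r\preceq r$.
\item[(b)] We have $r\preceq T_m\preceq1-\alpha t$. If $\ell\ge1$, all coefficients of $r$ after the constant term are negative.
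\end{enumerate}
\end{lem}

\begin{proof}
First let $(\tilde\ell,\tilde m)$ be $(\ell+1,m)$, $(\ell,m+1)$ or, if $m\ge2$, $(\ell+1,m-1)$. The polynomial $Q\tilde P-\tilde QP$ has degree at most $N$ and is $O(t^N)$. Evaluating it at $t=1$, we find
\begin{equation}\label{diff}
r-\tilde r=(\theta-\tilde\theta)P(1)\tilde P(1)\,\frac{t^N}{P\tilde P}.
\end{equation}
By Lemma \ref{recP}, the sign of $\theta-\tilde\theta$ therefore decides the order between $r$ and $\tilde r$. For the first two choices $\tilde\theta<\theta$ by \eqref{theta}, which proves (a) when $\tilde\ell\ge\ell$ and $\tilde m\ge m$. For the third choice,
$$
\frac{\theta}{\tilde\theta}=\frac{(m-\alpha)(\ell+1+\alpha)}{m(\ell+1)}=1+\frac{\alpha(m-\ell-1-\alpha)}{m(\ell+1)} .
$$
This exceeds $1$ if $m\ge\ell+2$ and is less than $1$ if $m\le\ell+1$. So, with $\ell+m$ fixed, each step toward the pair with $m-\ell\in\{0,1\}$ lowers the approximant. Together with the first case, this proves (a).

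By (a), $r\preceq r_{0m}=T_m$. If $\ell\ge1$, then (a) and \eqref{diff} give $r\preceq r_{1m}=T_m-ct^{m+1}/P_{1m}$ with $c>0$, and Lemma \ref{recP} completes the proof of (b).
\end{proof}

\section{Signs and ordering of the coefficients $c_{k,i}$}

The condition $x\preceq1$ is best studied together with a second one. Let $\mathcal C$ be the convex set of real power series $x$ such that
$$
x(0)=1,\qquad x\preceq1,\qquad Lx\succeq0 .
$$
If we write $x=\sum_{i\ge0}\lambda_ib_iz^i$, then
$$
Lx=\sum_{i=0}^\infty(\alpha-i)b_i\,(\lambda_i-\lambda_{i+1})z^i ,
$$
and $(\alpha-i)b_i>0$ for every $i\ge0$. Consequently
\begin{equation}\label{lam}
x\in\mathcal C\quad\Longleftrightarrow\quad 1=\lambda_0\ge\lambda_1\ge\lambda_2\ge\cdots\ge0 .
\end{equation}
In other words, $\mathcal C$ consists of the countable convex combinations of $(1-z)^\alpha$ and its Taylor polynomials. By Lemmas \ref{wron} and \ref{table}, $r_{\ell m}\in\mathcal C$ whenever $m\ge1$.

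\begin{lem}\label{mono}
If $x\in\mathcal C$, then $R(x)\succeq0$. For any $u\in\mathcal C$, the map
$$
\Phi_u(x)=x\,u(R(x))
$$
sends $\mathcal C$ into itself, and $\Phi_u(x)\succeq\Phi_u(y)$ whenever $x,y\in\mathcal C$ and $x\succeq y$.
\end{lem}

\begin{proof}
Differentiation with respect to $z$ gives
\begin{equation}\label{dR}
R(x)'=p\,x^{-p-1}Lx .
\end{equation}
Since $R(x)$ has no constant term, \eqref{negpow} shows that $R(x)\succeq0$ for $x\in\mathcal C$.

Put $w=pLu$, so that $w(t)=u(t)+p(1-t)u'(t)\succeq0$. Let $x\succeq y$ be in $\mathcal C$, and let $y_s=y+s(x-y)$ for $0\le s\le1$. We have
$$
\frac{\partial}{\partial s}R(y_s)=p\bigl(1-R(y_s)\bigr)\frac{x-y}{y_s},
\qquad\text{hence}\qquad
\frac{\partial}{\partial s}\Phi_u(y_s)=(x-y)\,w(R(y_s)).
$$
Each coefficient here is a polynomial in $s$, so we may integrate coefficientwise:
$$
\Phi_u(x)-\Phi_u(y)=(x-y)\int_0^1w(R(y_s))\,ds .
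$$
By convexity $y_s\in\mathcal C$, so $R(y_s)\succeq0$ and the right side is $\succeq0$.

Now take any $x\in\mathcal C$. Since $1\in\mathcal C$, $x\preceq1$ and $R(1)=z$, we get $\Phi_u(x)\preceq\Phi_u(1)=u\preceq1$. By \eqref{dR},
$$
L\Phi_u(x)=u(R(x))Lx+(1-z)x\,u'(R(x))R(x)'=w(R(x))\,Lx\succeq0 .
$$
The constant term of $\Phi_u(x)$ is $1$, so $\Phi_u(x)\in\mathcal C$.
\end{proof}

Lemma \ref{mono} already shows that, for \emph{any} $u\in\mathcal C$, the iteration $x_{k+1}=\Phi_u(x_k)$ with $x_0=1$ stays in $\mathcal C$ and has nonincreasing coefficients. Indeed $x_1\preceq x_0$, and $\Phi_u$ carries this inequality from each step to the next.

To obtain strict inequalities and to compare different methods, we return to $r=r_{\ell m}$ with $m\ge1$. Write $R_k=R(x_k)$, and define
$$
f(t)=1-(1-t)r(t)^{-p},\qquad g(t)=r(t)f(t).
$$
Then $R_0=z$, and \eqref{iter} gives
\begin{equation}\label{fg}
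R_{k+1}=f(R_k),\qquad x_{k+1}R_{k+1}=x_kg(R_k).
\end{equation}
By \eqref{dR} and Lemma \ref{wron},
\begin{equation}\label{df}
f'=pC\,t^\nu\frac{r^{-p-1}}{P^2}=pC\,t^\nu\frac{r^{1-p}}{Q^2}.
\end{equation}
Since $r^{-p-1}\succeq(1-\alpha t)^{-p-1}$, the first expression shows that $f=O(t^N)$ and that all coefficients of $f$ from $t^N$ on are positive, as is known from \cite{gklz12,kali11}. The point of the next lemma is that this survives multiplication by $r$, in spite of the negative coefficients of $r$. The case $\ell=0$ is \cite[Lemma 4]{gulu20}.

\begin{lem}\label{gpos}
Let $m\ge1$. Then $g(t)=\sum_{i\ge N}d_it^i$, with $d_i>0$ for all $i\ge N$.
\end{lem}

\begin{proof}
Write $r=1-\sum_{i\ge1}\rho_it^i$, $1/P=\sum_{j\ge0}v_jt^j$ and $1/Q=\sum_{j\ge0}u_jt^j$. Lemmas \ref{recP} and \ref{table} give $v_j\ge0$, $\rho_i\ge0$ and $\rho_1=\alpha$. Also $u_j>0$, because
\begin{equation}\label{recQ}
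1/Q=r^{-1}/P\succeq1/(1-\alpha t).
\end{equation}

From \eqref{PQ},
$$
mQ-tQ'=mP^*,\qquad
P^*(t)=\sum_{j=0}^{m-1}\binom{m-1}{j}\frac{[\ell+1-(1-\alpha)]_j}{[\nu]_j}(-t)^j .
$$
Thus $P^*$ is the polynomial $P_{m-1,\ell+1}$ with $1-\alpha$ in place of $\alpha$. Its second index is at least $1$, so $1/P^*\succeq0$ by Lemma \ref{recP}. Since $(t^m/Q)'=mt^{m-1}P^*/Q^2$, the second expression in \eqref{df} becomes
$$
f'=K\cdot\Bigl(\frac{t^m}{Q}\Bigr)',\qquad
K=\frac{pC}{m}\,\frac{t^{\ell+1}r^{1-p}}{P^*}=\sum_{s\ge\ell+1}K_st^s .
$$
As $p>1$, \eqref{negpow} shows that $K_s\ge0$, and clearly $K_{\ell+1}>0$. Integrating, we obtain
$$
f=\sum_{s\ge\ell+1}K_st^{s+m}h_s,\qquad h_s=\sum_{j\ge0}\frac{j+m}{j+m+s}\,u_jt^j .
$$

Fix $s\ge1$. The numbers $\omega_j=(j+m)/(j+m+s)$ are positive and strictly increasing. The identity $r/Q=1/P$ says that $u_j-\sum_{i=1}^j\rho_iu_{j-i}=v_j$. So the coefficient of $t^j$ in $rh_s$ is
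$$
\omega_ju_j-\sum_{i=1}^j\rho_i\omega_{j-i}u_{j-i}
=\omega_jv_j+\sum_{i=1}^j\rho_i(\omega_j-\omega_{j-i})u_{j-i}.
$$
All terms on the right are nonnegative. The first is positive if $j=0$, and the term with $i=1$ is positive if $j\ge1$. Hence every coefficient of $rh_s$ is positive. The lemma follows from $g=\sum_{s\ge\ell+1}K_st^{s+m}rh_s$.
\end{proof}

We can now prove the main result. The equality $c_{k,i}=b_i$ for $i<N^k$, which is part of (a), is due to Zi\k{e}tak \cite[Theorem 6.1]{ziet14}.

\begin{thm}\label{main}
Let $p>1$, $\ell\ge0$ and $m\ge1$, and put $\lambda_{k,i}=c_{k,i}/b_i$.
\begin{enumerate}
\item[(a)] For each $k\ge0$ we have $1=\lambda_{k,0}\ge\lambda_{k,1}\ge\lambda_{k,2}\ge\cdots\ge0$, and $\lambda_{k,i}=1$ if and only if $i<N^k$.
\item[(b)] We have $c_{k+1,i}\le c_{k,i}$ for all $k,i\ge0$. The inequality is strict if $k\ge1$ and $i\ge N^k$.
\item[(c)] We have $c_{k,i}<0$ for all $k\ge1$ and $i\ge1$, except when $\ell=0$, $k=1$ and $i>m$. In the exceptional case $x_1$ is the polynomial $T_m$.
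\end{enumerate}
\end{thm}

\begin{proof}
Since $r\in\mathcal C$, Lemma \ref{mono} and the observation after it give $x_k\in\mathcal C$ and $x_{k+1}\preceq x_k$. By \eqref{lam}, this proves the chain of inequalities in (a) and the first statement in (b).

By \eqref{fg}, $R_k\succeq0$, and its lowest term is $\kappa_kz^{N^k}$ with $\kappa_k>0$. The definition of $R_k$ gives
\begin{equation}\label{xR}
x_k=(1-z)^\alpha(1-R_k)^{-\alpha},
\end{equation}
so $x_k-(1-z)^\alpha$ has lowest term $\alpha\kappa_kz^{N^k}$. Therefore $\lambda_{k,i}=1$ for $i<N^k$, and $\lambda_{k,i}\le\lambda_{k,N^k}<1$ for $i\ge N^k$. This completes (a).

Put $\hat g(t)=g(t)/t$. By \eqref{fg}, $x_{k+1}R_{k+1}=x_kR_k\,\hat g(R_k)$, so
\begin{equation}\label{prod}
x_0R_0=z,\qquad x_kR_k=g(z)\prod_{j=1}^{k-1}\hat g(R_j)\quad(k\ge1).
\end{equation}
By Lemma \ref{gpos}, the product over $j$ is $\succeq0$, and its lowest term has degree $\sum_{j=1}^{k-1}(N-1)N^j=N^k-N$. Hence $x_kR_k\succeq0$ for all $k$, and for $k\ge1$ all its coefficients of index $i\ge N^k$ are positive. With $\psi(t)=(1-r(t))/t\succeq\alpha$, we have
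$$
x_k-x_{k+1}=x_kR_k\,\psi(R_k)\succeq\alpha\,x_kR_k ,
$$
which proves the rest of (b).

For $k=1$, statement (c) follows from Lemma \ref{table}(b), since $x_1=r$. For $k\ge2$ we have $c_{k,i}=b_i<0$ if $1\le i<N$, and $c_{k,i}\le c_{2,i}<c_{1,i}\le0$ if $i\ge N$.
\end{proof}

The order between Pad\'e approximants in Lemma \ref{table} passes to all iterates.

\begin{thm}\label{comp}
Let $p>1$ and $m\ge1$, and suppose that $(\tilde\ell,\tilde m)$ dominates $(\ell,m)$. Then
$$
b_i\le\tilde c_{k,i}\le c_{k,i}\qquad\text{for all }k,i\ge0 .
$$
\end{thm}

\begin{proof}
The first inequality is contained in Theorem \ref{main}(a). For the second, note that $h(t)=(r(t)-\tilde r(t))/t\succeq0$ by Lemma \ref{table}. We have $\tilde x_0=x_0$ and
$$
x_{k+1}-\tilde x_{k+1}=x_kR_k\,h(R_k)+\bigl(\Phi_{\tilde r}(x_k)-\Phi_{\tilde r}(\tilde x_k)\bigr).
$$
The first term is $\succeq0$ by \eqref{prod} and Lemma \ref{gpos}. If $\tilde x_k\preceq x_k$, the second is $\succeq0$ by Lemma \ref{mono}. The result follows by induction.
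\end{proof}

It remains to treat $m=0$. We use Pringsheim's theorem: if a power series with nonnegative coefficients has a finite positive radius of convergence, then that radius is a singular point of its sum.

\begin{thm}\label{zero}
Let $p>1$, $m=0$ and $\ell\ge1$. For every $k\ge1$, infinitely many of the coefficients $c_{k,i}$ are positive and infinitely many are negative.
\end{thm}

\begin{proof}
Here $r=1/P$, and $P(t)>1=P(0)$ for $t>0$. On $[0,1)$ we have $P(t)\le(1-t)^{-\alpha}$. Hence $f(t)=1-(1-t)P(t)^p$ is a real analytic map of $[0,\infty)$ into itself. The relation $R_{j+1}=f(R_j)$ still holds, so $x_k=\prod_{j=0}^{k-1}1/P(R_j)$ is analytic at every point of $[0,\infty)$. Moreover $x_k(0)=1$, and $0<x_k(z)<1$ for $z>0$.

Suppose that the $c_{k,i}$ are all nonnegative, or all nonpositive, from some index on. By Pringsheim's theorem, applied to the tail, the series \eqref{ser} has infinite radius of convergence, and so it represents $x_k$ on $[0,\infty)$. If the tail had infinitely many nonzero terms, its modulus would outgrow every polynomial as $z\to+\infty$, which is impossible for the bounded function $x_k$. So $x_k$ is a polynomial that is bounded on $[0,\infty)$, hence a constant. This is a contradiction.
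\end{proof}

\section{The dual Pad\'e iterations for the matrix $p$th root}

Throughout this section $p>1$, $\ell\ge0$, $m\ge1$ and $A=I-B$. The matrix form of \eqref{iter} is
\begin{equation}\label{mat}
X_{k+1}=X_k\,r_{\ell m}\bigl(I-AX_k^{-p}\bigr),\qquad X_0=I,
\end{equation}
where the principal power is meant if $p$ is not an integer. If $\rho(B)\le1$ and $A$ is singular with a semisimple zero eigenvalue, then $A^{1/p}$ denotes the primary matrix function given by the principal branch and $0^{1/p}=0$.

\begin{lem}\label{anal}
Each $x_k$ is analytic in a neighborhood of the disk $|z|\le1$, and
$$
x_k(1)=\theta^k,\qquad\sum_{i\ge1}|c_{k,i}|=1-\theta^k .
$$
If $\rho(B)\le1$, then \eqref{mat} is well defined and $X_k=\sum_{i\ge0}c_{k,i}B^i$.
\end{lem}

\begin{proof}
The series $1/P$ and $1/Q$ have nonnegative coefficients, by Lemma \ref{recP} and \eqref{recQ}, and $P$ and $Q$ are positive on $[0,1]$. By Pringsheim's theorem, $P$ and $Q$ have no zeros in $|t|\le1$. So $r$ and $f$ are analytic in a larger disk. Since $f\succeq0$, $f=O(t^N)$ and $f(1)=1$, we have
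\begin{equation}\label{fbd}
|f(t)|\le|t|^N\qquad(|t|\le1).
\end{equation}
It follows that $R_k$ and $x_k=\prod_{j<k}r(R_j)$ are analytic near the closed disk, with $|R_k|\le1$ on that disk and $R_k(1)=1$. Thus $x_k(1)=\theta^k$, and Theorem \ref{main} gives the value of the sum. In particular $|1-x_k|\le1-\theta^k<1$ on the closed disk, so $x_k^{-p}$ is the principal power there. The last statement now follows by induction on $k$ from the rules for products and compositions of matrix functions.
\end{proof}

\begin{thm}\label{err}
Suppose that $\beta=\|B\|\le1$ for a submultiplicative norm. Then, for all $k\ge0$,
\begin{equation}\label{bound}
\|X_k-A^{1/p}\|\le x_k(\beta)-(1-\beta)^{1/p}\le\theta^k\beta^{N^k}.
\end{equation}
For an operator norm, the first inequality is an equality when $B=\beta I$. The constant $\theta^k$ cannot be replaced by a smaller one, even if only $\beta<1$ is allowed.
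\end{thm}

\begin{proof}
The powers of $B$ are bounded, so a zero eigenvalue of $A$ is semisimple. The series $\sum_ib_iB^i$ converges absolutely, and the Jordan form shows that its sum is $A^{1/p}$. By Theorem \ref{main}(a),
\begin{equation}\label{errser}
X_k-A^{1/p}=\sum_{i\ge N^k}e_{k,i}B^i,\qquad e_{k,i}=c_{k,i}-b_i\ge0 .
\end{equation}
The norm of this sum is at most $\sum_ie_{k,i}\beta^i=x_k(\beta)-(1-\beta)^{1/p}$, with equality for $B=\beta I$ in an operator norm. Since $\sum_ie_{k,i}=x_k(1)=\theta^k$, the second inequality follows. Taking $B=\beta I$ and letting $\beta\to1$ shows that $\theta^k$ is the smallest possible constant.
\end{proof}

For $\ell=0$, the proof of \cite[Theorem 8]{gulu20} gives the constant $\sum_{i\ge N^k}|b_i|$ in place of $\theta^k$. That constant exceeds $\theta^k$ by $\sum_{i\ge N^k}|c_{k,i}|$, which is positive for $k\ge2$. For Newton's method with $p=2$, for example, it is asymptotic to $2^{-k/2}/\sqrt\pi$, whereas $\theta^k=2^{-k}$.

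The number $\theta$ is also the exact rate of convergence for singular matrices. For the methods of Newton and Halley, the singular case was studied in \cite{guo10}.

\begin{thm}\label{sing}
Suppose that $\rho(B)\le1$, and that $A$ is nonsingular or has a semisimple zero eigenvalue. Let $\Pi$ be the spectral projector onto the null space of $A$, with $\Pi=0$ if $A$ is nonsingular. Then there is $q\in(0,1)$ such that
$$
X_k=A^{1/p}+\theta^k\Pi+O\bigl(q^{N^k}\bigr)\qquad(k\to\infty).
$$
\end{thm}

\begin{proof}
On the null space of $A$, the matrix $X_k$ acts as multiplication by $x_k(1)=\theta^k$. Let $\mu\ne1$ be an eigenvalue of $B$. The coefficients of $f$ are nonnegative with sum $1$, and those of $t^N$ and $t^{N+1}$ are positive. Hence $|f(\mu)|<1$. Choose a small closed disk $\Delta$ about $\mu$, disjoint from $[1,\infty)$, on which $r$ and $f$ are analytic and $|f|\le q_\mu^N$ with $0<q_\mu<1$. By \eqref{fbd}, $|R_k|\le q_\mu^{N^k}$ on $\Delta$ for $k\ge1$. The identity \eqref{xR} holds on $\Delta$ by analytic continuation, so $x_k-(1-z)^\alpha=O(q_\mu^{N^k})$ uniformly there. By Cauchy's estimates, the same bound holds for each derivative at $\mu$. The Jordan form of $B$ now gives the result, with $q$ at least as large as every $q_\mu$.
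\end{proof}

We turn to $M$-matrices. Inequalities and absolute values of matrices are understood entrywise. An $M$-matrix with diagonal entries at most $1$ is the same thing as a matrix $I-B$ with $B\ge0$ and $\rho(B)\le1$, and every $M$-matrix can be scaled to this form. The facts about $M$-matrices used below can be found in \cite{bepl94}. For $\ell=0$ and nonsingular $A$, parts (a) and (b) of the next theorem are in \cite{gulu20}.

\begin{thm}\label{Mmat}
Let $A$ be an $M$-matrix, possibly singular, with diagonal entries at most $1$.
\begin{enumerate}
\item[(a)] Every $X_k$ is a nonsingular $M$-matrix with diagonal entries in $[\theta^k,1]$.
\item[(b)] We have $X_{k+1}\le X_k$ for all $k$. If $A$ is nonsingular or has a semisimple zero eigenvalue, then $X_k\to A^{1/p}$.
\item[(c)] If $(\tilde\ell,\tilde m)$ dominates $(\ell,m)$, then $\tilde X_k\le X_k$ for all $k$.
\end{enumerate}
\end{thm}

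\begin{proof}
By Theorem \ref{main} and Lemma \ref{anal}, the matrix $I-X_k=\sum_{i\ge1}|c_{k,i}|B^i$ is nonnegative and has spectral radius at most $1-\theta^k<1$. The diagonal entries of a nonnegative matrix do not exceed its spectral radius, so (a) follows. Part (b) follows from Theorems \ref{main}(b) and \ref{sing}, and part (c) from Theorem \ref{comp}.
\end{proof}

Under the additional hypothesis in (b), we thus have
$$
0\le\tilde X_k-A^{1/p}\le X_k-A^{1/p}.
$$
So among all dual Pad\'e iterations with $m\ge1$ and order at most $N$, the one of order $N$ with $m-\ell\in\{0,1\}$ has the smallest error in every entry at every step. For instance, no entry of a Halley iterate is less accurate than the same entry of the corresponding Chebyshev iterate.

Finally, let $A$ be a real nonsingular $H$-matrix with diagonal entries in $(0,1]$. Its comparison matrix is $\hat A=I-|B|$, and $\rho(B)\le\rho(|B|)<1$. Let $\hat X_k$ be the iterates \eqref{mat} for $\hat A$.

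\begin{thm}\label{Hmat}
Let $A$ be a real nonsingular $H$-matrix with diagonal entries in $(0,1]$. Then every $X_k$ is a nonsingular $H$-matrix with positive diagonal entries, and
$$
|X_k-A^{1/p}|\le\hat X_k-\hat A^{1/p}.
$$
\end{thm}

\begin{proof}
Put $E=I-X_k$. By Theorem \ref{main}, $|E|\le\sum_{i\ge1}|c_{k,i}|\,|B|^i$, so $\rho(|E|)\le1-\theta^k<1$. Hence $X_k$ has positive diagonal entries. Its comparison matrix is a $Z$-matrix that is entrywise at least the nonsingular $M$-matrix $I-|E|$, and is therefore a nonsingular $M$-matrix. The expansion \eqref{errser} is valid for both $B$ and $|B|$, since their spectral radii are less than $1$, and the error bound follows from $|B^i|\le|B|^i$.
\end{proof}

For $H$-matrices the upper bound $1$ on the diagonal entries need not pass to the iterates, although this is asserted in Theorem 11 of the arXiv version of \cite{gulu20}. If $B=\left(\begin{smallmatrix}0&\beta\\-\beta&0\end{smallmatrix}\right)$ with $0<\beta<1$, then the first Chebyshev iterate $I+b_1B+b_2B^2$ has diagonal entries $1-b_2\beta^2>1$.

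\end{document}
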